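# Learning Attractive Gaussian Graphical Models of Any Degree from $p^{o(1)}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the graph of a $p$-dimensional Gaussian vector when the graph may have hubs. General guarantees for this problem ask for more samples than the maximum degree, which can be $p-1$. Trees are the classical exception: they are easy to learn at any degree if no edge is too weak and no two variables are near duplicates. We prove that these two conditions suffice for every attractive model, whatever its graph. For each $\varepsilon>0$, a polynomial-time algorithm recovers the graph exactly from $p^{\varepsilon}$ samples, with no assumption on degrees, separators, eigenvalues or correlation decay. The algorithm alternates a forward-backward greedy search with a global step that estimates even polynomially small covariances to vanishing *relative* error. We also show that without attractiveness $\Omega(p)$ samples are necessary, and that an analysis resting only on the entrywise accuracy of the sample covariance cannot go below order $\sqrt p$ samples.

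## 1 Introduction

*Hubs and the maximum degree.* Johnson, Jalali and Ravikumar [10] proposed a global and a neighborhood-based greedy method for Gaussian graph recovery, with stated sample sizes of order $d\log p$ for maximum degree $d$. One of their experiments points beyond this scaling. For star graphs with $d=0.1p$, they plot the probability of success against $n/\log(dp)$, although their theory calls for order $p\log p$ samples there.

For a tree this is understood. The Chow–Liu algorithm [4, 21] needs $O(\log p)$ samples at any degree, provided the edge correlations stay away from $0$ and $\pm1$. Its analysis depends on the absence of cycles. We ask whether the conclusion does.

*State of the art.* The guarantees for neighborhood regression [14], the graphical lasso [17] and exhaustive search [15] all require at least order $d\log p$ samples. Attractive models, in which all partial correlations are nonnegative, have their own literature [13, 18, 23]. Up to sign changes they include all trees.

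The closest result is due to Kelner, Koehler, Meka and Moitra [12]. With $\kappa$ the smallest nonzero partial correlation, they learn attractive models from $O(d\kappa^{-2}\log(1/\kappa)\log p)$ samples by a greedy method, and from $O(\kappa^{-2}\log p)$ samples by exhaustive search. They also show $d\le\kappa^{-2}$, so both bounds are at least of order $d\log p$. Large degrees have been handled when pairs of vertices have small exact or approximate separators [1, 19], and for Ising models with a few hubs [22]. The degree-free bound of [20] concerns an averaged loss and does not identify the graph.

*Our approach.* Our main result, Theorem 2, replaces acyclicity by attractiveness and brings the sample size from order $p$ or more down to $p^{o(1)}$.

The difficulty lies in pairs of hubs. Two hubs can be joined by polynomially many routes, each too faint to see in the sample, that together imitate an edge. We cannot condition on enough variables to block these routes, so we compute their total effect and subtract it. This lets a greedy search peel off the graph in a bounded number of rounds (Section 4).

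The routes can be polynomially long, so multiplying estimated edge weights along them is too inaccurate. Section 3 contains the main new step. We show that the error accumulated along long walks is controlled by a short list of bilinear forms, and that these particular forms can be measured from few samples however ill-conditioned the model is.

*Earlier ideas that we use.* The forward-backward search follows [10, 12, 24]. Lemma 1 is a version of Foster's theorem [6]. Passing through a chain of regularized matrices is a technique from Laplacian algorithms [9, 11]. Lemma 3 uses dependent random choice [7, 8]. The potential in Lemma 4 is related to the trace argument of [2], and the rank-one splitting in Lemma 5 is a matrix form of Nummelin's construction [16].

## 2 Problem Setup

### 2.1 Attractive Gaussian graphical models

Let $X\sim N(0,\Sigma)$ be indexed by $V=\{1,\dots,p\}$, with precision matrix $\Theta=\Sigma^{-1}$ and correlations $\rho_{ab}$. The edge set $E$ consists of the pairs $a\ne b$ with $\Theta_{ab}\neq0$.

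**Assumption** (with parameter $\beta\in(0,1]$):

- **(A1)** After changing the signs of an unknown set of coordinates, $\Theta_{ab}\le0$ for all $a\ne b$.
- **(A2)** $|\Theta_{ab}|\sqrt{\Sigma_{aa}\Sigma_{bb}}\ge\beta$ for every edge.
- **(A3)** $1-\rho_{ab}^2\ge\beta$ for all $a\neq b$.

For a tree, (A1) is automatic, and (A2) and (A3) say that the edge correlations stay away from $0$ and $\pm1$.

An *M-matrix* is a positive definite matrix with nonpositive off-diagonal entries. Its inverse is nonnegative, and its principal submatrices and Schur complements are M-matrices. Suppose $\Theta$ is one, and put $W_{ab}=-\Theta_{ab}$ for $a\ne b$ and $W_{aa}=0$. The precision matrix of $X_U$ is
$$\Theta^U=\Theta_{UU}-W_{U\bar U}\,\Theta_{\bar U\bar U}^{-1}\,W_{\bar UU},\qquad \bar U=V\setminus U. \tag{1}$$
Thus $-\Theta^U_{ab}$ is nonnegative and can only decrease as $U$ grows. All conditional covariances of coordinates are nonnegative, as are all regression coefficients of one coordinate on a set of coordinates.

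### 2.2 Conventions

Inequalities and absolute values of matrices are entrywise, $\preceq$ is the semidefinite order, $\|\cdot\|$ is the operator norm, and $J$ is an all-ones matrix. We write $\hat A\approx_\delta A$ for $|\hat A-A|\le\delta A$, and $G(A)=(I-A)^{-1}$. We use freely that $0\le A\le B$ implies $\|A\|\le\|B\|$, and that the norm of a symmetric nonnegative matrix is an eigenvalue with a nonnegative eigenvector.

Fix $\varepsilon\in(0,1]$ and $\mu\le\varepsilon/41$ with $1/\mu$ an integer. Set
$$M=p^{\mu},\qquad \alpha=\mu^3/100,\qquad \beta=p^{-\alpha/3},\qquad \eta=M^{-4},\qquad \sigma=M^{-18}.$$
The Assumption with any larger $\beta$ implies it with this one. Throughout, $p$ is large and the constants in $O(\cdot)$ depend only on $\varepsilon$. The algorithms keep a running error bound $\delta$, which will always lie in $[M^{-10},M^{-9}]$. Running times count real arithmetic operations, with matrix square roots computed exactly.

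The samples are split into independent *batches* of size $\lceil M^{40}\rceil$. The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [5]. A union bound gives the following.

**(S)** *Fix at most $p^{2M^2}$ spaces of linear functionals, each of dimension at most $2M^2$. With probability at least $1-p^{-2}$, a fresh batch estimates the variance of every functional in these spaces within a factor $1\pm\sigma$.*

### 2.3 Normalization

On an edge, (1) gives $\beta\le|\rho_{ab}|/(1-\rho_{ab}^2)$, so $|\rho_{ab}|\ge\beta^2$. In the first batch, the pairs whose sample correlation exceeds $\beta^2/2$ in absolute value therefore include all edges, and all of them have the correct sign. We change signs of coordinates to make these correlations positive. This is possible by (A1), and it makes $\Theta$ an M-matrix.

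We also rescale by the sample variances so that $\frac12\le\Sigma_{aa}\le1$. From now on, $W_{ab}\ge\beta$ on edges and $\|\Sigma\|\le p$.

**Lemma 1.** *For every $U\subseteq V$ and distinct $a,b\in U$,*
$$-\Theta^U_{ab}\le 2/\beta,\qquad \operatorname{tr}\Theta^U\le4|U|/\beta,\qquad \det\Sigma_{UU}\ge(\beta/4)^{|U|}.$$

*Proof.* By monotonicity the first bound reduces to $U=\{a,b\}$, where it follows from (A3). For the second, let $K$ be the inverse correlation matrix of $X_U$. We have $\rho_{ab}\le1-\beta/2$, and $\mathbf 1^TK\mathbf 1\ge0$ gives $\sum_{a\ne b}|K_{ab}|\le\operatorname{tr}K$. Hence
$$|U|=\operatorname{tr}K-\sum_{a\ne b}|K_{ab}|\rho_{ab}\ge\tfrac\beta2\operatorname{tr}K\ge\tfrac\beta4\operatorname{tr}\Theta^U .$$
The third bound is the AM–GM inequality for the eigenvalues of $\Theta^U$. ∎

## 3 Global Estimation of Indirect Couplings

Split $V$ into $R$ and $H$. Suppose we know $\hat W_{RV}\approx_\delta W_{RV}$, with $\hat W_{RR}$ symmetric, and nothing about the edges inside $H$. In view of (1), we want to estimate the entries of $\Theta_{RR}^{-1}$ to small relative error.

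To keep all entries away from zero, put $\omega=p^{-20}$ and
$$W^\sharp=W+\omega J,\qquad \hat W^\sharp=\hat W+\omega J,\qquad \Theta^\sharp=\Theta-\omega J.$$
Then $\Theta^\sharp$ is an M-matrix. Define $A_\lambda=\lambda(\Theta^\sharp_{RR}+\lambda I)^{-1}$. This matrix is nonnegative, has norm less than one, and satisfies
$$A_{\lambda/M}=M^{-1}A_\lambda\,G(qA_\lambda),\qquad q=1-1/M. \tag{2}$$
For large $\lambda$ it is easy to estimate. Applied directly, (2) can multiply the relative error by $M$ at each step, and so by a fixed power of $p$ overall. We therefore correct the estimate before each step, using the following object.

**Definition.** Let $A\ge0$ be symmetric with $\|A\|<1$, and let $G=G(A)$. A set $\mathcal F$ of nonnegative vectors is an *$F$-probe set* for $A$ if:

- **(P1)** $\psi\psi^T\le G$ for every $\psi\in\mathcal F$.
- **(P2)** If $\Delta$ is symmetric, $|\Delta|\le A$, and $|\psi^T\Delta\psi'|\le\eta$ for all $\psi,\psi'\in\mathcal F$, then $|G\Delta G|\le FG$.

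Property (P2) limits the amplification of any error that the probes do not see. Property (P1) will make the probes measurable.

**Algorithm 1: relative-error estimation of $\Theta_{RR}^{-1}$**

1. Set $\lambda\leftarrow p^4$, $\hat A\leftarrow\sum_{k=0}^{20}(\hat W^\sharp_{RR}/\lambda)^k$ and $\delta\leftarrow p^\alpha\delta$.
2. While $\lambda>p^{-20}$:
   - Compute a probe set $\mathcal F$ for $q\hat A$ (Lemma 5).
   - From a fresh batch, compute estimates $m(\psi,\psi')$ of $\psi^TA_\lambda\psi'$ (Lemma 6).
   - By linear programming, find a symmetric $\tilde A\approx_{2\delta}\hat A$ with $|\psi^T\tilde A\psi'-m(\psi,\psi')|\le\delta\eta$ for all $\psi,\psi'\in\mathcal F$.
   - Set $\hat A\leftarrow M^{-1}\tilde A\,G(q\tilde A)$, $\lambda\leftarrow\lambda/M$ and $\delta\leftarrow p^\alpha\delta$.
3. Output $\hat\Gamma=\hat A/\lambda$.

### 3.1 Constructing the probes

This subsection is deterministic.

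**Lemma 2.** *Let $A$ be symmetric with all entries at least $p^{-O(1)}$ and $\|A\|\le1-\theta$, where $\theta\ge1/p$. Then $G(A)\,A\,G(A)\le O(\theta^{-1}\log p)\,G(A)$.*

*Proof.* The left side is $\sum_kkA^k$. The terms with $k\le k_0$ sum to at most $k_0G(A)$. The rest contribute at most $\sum_{k>k_0}k(1-\theta)^k$ to each entry. For a suitable $k_0=O(\theta^{-1}\log p)$ this is below every entry of $A$, and $A\le G(A)$. ∎

The next lemma splits a nonnegative matrix into dense blocks and a leftover part that shrinks when squared.

**Lemma 3.** *Let $B\ge0$ with $\|B\|\le1$, and let $s>0$ be smaller than an absolute constant. In polynomial time one can write $B=D+L$ with $D,L\ge0$, and find $\Xi\ge0$ with at most $s^{-9}\|B\|_F^2$ columns, each of squared norm at least $s^3$, such that*

1. $\Xi\Xi^T\le s^{-15}(BB^T)^2$;
2. $\|D^Tv\|\le s^{-12}\|\Xi^Tv\|$ *for all* $v\ge0$;
3. $\|LL^T\|_F^2\le81s\|B\|_F^2$.

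*Proof.* The Schatten 4-norm satisfies $\|Q\|_4^4=\|QQ^T\|_F^2$, which is at most $\|Q\|_F^2$ whenever $0\le Q\le B$. Start with $Q=B$. We delete disjoint sets of entries from $Q$, one block at a time.

*Stopping rule.* Let $r_a$ and $r'_b$ be the Euclidean norms of the rows and columns of $Q$, so that $r^TQr'\le\|Q\|_F^2$. Write each nonzero entry as $Q_{ab}=t_{ab}r_ar'_b$. Split $Q=Q^{\rm lo}+Q^{\rm hi}$ according to whether $t_{ab}<s$. Then
$$\|Q^{\rm lo}\|_F^2\le s\,r^TQr'\le s\|Q\|_F^2.$$
Stop if $\|Q^{\rm hi}\|_4^4\le s\|Q\|_F^2$. Otherwise extract a block as follows.

*A dense graph.* The quantity $\|Q^{\rm hi}\|_4^4$ is the sum of $Q_{ab}Q_{ab'}Q_{a'b}Q_{a'b'}$ over the quadruples whose four $t$-values are at least $s$. By symmetry, at least a quarter of it comes from quadruples in which $t_{ab}$ is the smallest.

Given $(a',b')$, define unit vectors by $x_a=Q_{ab'}/r'_{b'}$ and $y_b=Q_{a'b}/r_{a'}$. For the quadruples just described, $x_ay_b=t_{ab'}t_{a'b}r_ar'_b\ge sQ_{ab}$. Therefore
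$$\sum_{a',b'}Q_{a'b'}r_{a'}r'_{b'}\sum_{(a,b):\,Q_{ab}\le x_ay_b/s}x_aQ_{ab}y_b\ \ge\ \frac s4\|Q\|_F^2\ \ge\ \frac s4\,r^TQr'.$$
Choose $(a',b')$ for which the inner sum is at least $s/4$. Entries with $Q_{ab}<sx_ay_b/8$ contribute at most $s/8$ to it. Give the rows the probability measure $x_a^2$ and the columns the probability measure $y_b^2$. Then the bipartite graph
$$\mathcal B=\{(a,b):\ sx_ay_b/8\le Q_{ab}\le x_ay_b/s\}$$
has product measure $\nu\ge s^2/8$.

*A well-connected set of rows.* Call an ordered pair of rows *bad* if its common neighborhood in $\mathcal B$ has measure below $\nu^2/32$. Let $N$ be the neighborhood of a random column, $n_1$ its measure, and $n_2$ the measure of the bad pairs in $N\times N$. Then $\mathbb E\,n_1^2\ge\nu^2$ and $\mathbb E\,n_2\le\nu^2/32$. Choose a column with $n_1^2\ge\nu^2/2+16n_2$.

Let $S$ consist of the rows of $N$ that are bad with at most a quarter of $N$, by measure. By Markov's inequality, $S$ has measure at least $3n_1/4$. For any two rows of $S$, the rows of $S$ that are bad with neither have measure at least $n_1/4\ge\nu/8$.

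Let $D_j$ be the restriction of $Q$ to the entries of $\mathcal B$ in the rows $S$, and let $\xi_j=x\mathbf 1_S$. For a pair $a,a'\in S$ that is not bad, $(D_jD_j^T)_{aa'}\ge(s/8)^2(\nu^2/32)x_ax_{a'}$. Summing over intermediate rows gives, for small $s$,
$$(D_jD_j^T)^2\ge s^{15}\xi_j\xi_j^T,\qquad \|\xi_j\|^2\ge s^3,\qquad D_j\le\xi_jy^T/s .$$
In particular $\|D_j\|_F^2\ge\|D_j\|^2\ge s^9$. Replace $Q$ by $Q-D_j$ and repeat.

*Conclusion.* The blocks have disjoint supports, so there are at most $s^{-9}\|B\|_F^2$ of them. Let $\Xi$ have the columns $\xi_j$. Claim 1 follows from $\sum_j(D_jD_j^T)^2\le(BB^T)^2$.

Put $z_j=D_j^T\xi_j$, and call column $b$ of $D_j$ *light* if $(z_j)_b<s^{11}y_b$. The squared norm of column $b$ is at most $y_b(z_j)_b/s$. So the light columns of $D_j$ have total squared norm at most $s^{10}\le s\|D_j\|_F^2$. The rest of $D_j$ is at most $s^{-12}\xi_jz_j^T$, and we let $D$ be the sum of these parts. Claim 2 follows because
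$$\Big\|\sum_jz_jz_j^T\Big\|\le\Big\|\sum_jD_j^TD_j\Big\|\le\|B^TB\|\le1.$$
Finally, $L=B-D$ is the sum of three matrices: the final $Q^{\rm lo}$, the final $Q^{\rm hi}$, and the light columns. Each has $\|\cdot\|_4^4\le s\|B\|_F^2$, so claim 3 is the triangle inequality. ∎

**Lemma 4.** *Fix $\gamma\in(0,1)$ and let $p$ be large. Let $B\ge0$ be symmetric, of size at most $p$, with $\|B\|\le1$, and put $K=(2I-B)^{-1}$. In polynomial time one can find $\Psi\ge0$ with at most $p^\gamma\|B\|_F^2$ columns, each of norm at least $p^{-\gamma}$, such that*
$$\Psi\Psi^T\le K/2,\qquad \|K-\Psi\Psi^T\|\le1-p^{-\gamma}.$$

*Proof.* Let $s=p^{-\gamma/50}$, $h=\lceil100/\gamma\rceil$ and $B_0=B$. Apply Lemma 3 to $B_k$ to get $D_k,L_k,\Xi_k$, and put $B_{k+1}=L_kL_k^T$. By induction, $B_k\le B^{2^k}$ and $\|B_k\|_F^2\le(81s)^k\|B\|_F^2$. Since $\|B\|_F^2\le p$, we get $\|B_h\|\le1/2$.

Take $\Psi=s^8[\Xi_0,\dots,\Xi_{h-1}]$. The bounds on its columns are immediate. Since $K=\sum_k2^{-k-1}B^k$ and $h$ is a constant, claim 1 of Lemma 3 gives $\Psi\Psi^T\le O(s)K\le K/2$.

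Suppose that a unit vector $v\ge0$ has $v^T(K-\Psi\Psi^T)v>1-s^{50}$. As $K\preceq I$, this gives $\|\Psi^Tv\|\le s^{25}$, and so $\|D_k^Tv\|\le s^5$ for all $k<h$. As $I-K\succeq(I-B)/3$, it also gives $v^TB_0v\ge1-3s^{50}$. Now
$$(v^TB_{k+1}v)^{1/2}=\|L_k^Tv\|\ge v^TB_kv-s^5 .$$
After $h$ steps we obtain $v^TB_hv=1-o(1)$, a contradiction. ∎

**Lemma 5.** *Let $A$ be symmetric, of size at most $p$, with all entries at least $p^{-50}$ and $\|A\|\le1-1/(2M)$. A $p^{\alpha/2}$-probe set for $A$ with at most $2p$ vectors can be computed in polynomial time.*

*Proof.* Let $\gamma=\alpha\mu/8$. We reduce a matrix $A$ of size $N$ to a matrix $A'$ of size at most $N/M$, and recurse. There are at most $2/\mu$ levels. We maintain that all entries are at least $p^{-O(1)}$, that $\|A\|<1$, and that $\|G(A)\|\le3M$. For the last invariant it suffices that $\|G(A)\|$ grows by at most $2$ per level.

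*Step 1: discard the part that is measured entrywise.* Let $A^w=\min(A,\eta)$ entrywise, and put
$$T=G(A-A^w)^{1/2},\qquad B=TA^wT.$$
The binomial series shows $T\ge I$. Since $I-B=T(I-A)T\succ0$, we have $\|B\|<1$ and $G(A)=TG(B)T\ge G(B)$. Moreover, $\|T\|^2\le3M$ and $\|A^w\|_F^2\le\eta\mathbf 1^TA\mathbf 1\le\eta N$, so
$$\|B\|_F^2\le9N/M^2. \tag{3}$$

If $\mathcal F$ is an $F$-probe set for $B$, then $\{e_1,\dots,e_N\}\cup T\mathcal F$ is one for $A$. Property (P1) follows from $G(A)\ge I$ and $G(A)=TG(B)T$. For (P2), the coordinate vectors force $|\Delta|\le A^w$. Hence $\Delta'=T\Delta T$ satisfies the hypotheses of (P2) for $B$, and $G(A)\Delta G(A)=T\,G(B)\Delta'G(B)\,T$.

*Step 2: smooth.* Put $K=(2I-B)^{-1}$. Then
$$G(K)=I+G(B)\le2G(B),\qquad G(B)=KG(K)=K+KG(K)K.$$
Lemma 2, applied to $B/2$, gives $KBK\le\ell_0K$ with $1\le\ell_0=O(\log p)$.

If $\mathcal F$ is an $F$-probe set for $K$, then $K\mathcal F$ is a $2\ell_0F$-probe set for $B$. Property (P1) follows from $KG(K)K\le G(B)$. For (P2), apply the same property of $\mathcal F$ to $K\Delta K/\ell_0$ and use $G(B)\Delta G(B)=G(K)\,K\Delta K\,G(K)$.

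*Step 3: contract the blocks.* Take $\Psi$ from Lemma 4 and put
$$K^\circ=K-\Psi\Psi^T,\qquad G^\circ=G(K^\circ),\qquad \Phi=G^\circ\Psi,\qquad A'=\Psi^TG^\circ\Psi.$$
The matrices $I-K$ and $I-A'$ are the two Schur complements of $\left(\begin{smallmatrix}I-K^\circ&-\Psi\\-\Psi^T&I\end{smallmatrix}\right)$. Hence $\|A'\|<1$, and
$$G(A')=I+\Psi^TG(K)\Psi,\qquad G(K)=G^\circ+\Phi\,G(A')\,\Phi^T. \tag{4}$$

Let $\mathcal F$ be an $F$-probe set for $A'$. By (4), $\Phi\mathcal F$ has property (P1) for $K$. Let $\Delta$ satisfy the hypotheses of (P2) for $K$ and $\Phi\mathcal F$. Replace $K$ by $K+t\Delta$, keep $\Psi$ fixed, and write dots for derivatives at $t=0$. Since $|\Delta|\le K\le2K^\circ$, Lemma 2 gives
$$|\dot G^\circ|=|G^\circ\Delta G^\circ|\le\ell G^\circ,\qquad 1\le\ell=O(p^\gamma\log p).$$
Consequently $|\dot\Phi|\le\ell\Phi$ and $|\dot A'|\le\ell A'$. As $\dot A'=\Phi^T\Delta\Phi$, property (P2) of $\mathcal F$ applies to $\dot A'/\ell$. Differentiating the second identity in (4) now yields
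$$|G(K)\Delta G(K)|\le\ell G^\circ+(2\ell+\ell F)\,\Phi G(A')\Phi^T\le\ell(F+2)\,G(K).$$
So $\Phi\mathcal F$ is an $\ell(F+2)$-probe set for $K$. If $\Psi$ has no columns, the same argument applies with $\mathcal F$ empty, and the recursion ends.

*Accounting.* By (3), $A'$ has size at most $9p^\gamma N/M^2\le N/M$. Its entries are at least $p^{-O(1)}$, because $G^\circ\ge K/2\ge B/8\ge A^w/8$ and the columns of $\Psi$ have norm at least $p^{-\gamma}$. Since $\|\Psi\|\le1$, we have $\|G(A')\|\le1+\|G(K)\|\le2+\|G(A)\|$.

Each level multiplies $\max(F,1)$ by at most $p^{2\gamma}$, for a total of $p^{4\gamma/\mu}=p^{\alpha/2}$. A level of size $N$ adds $N$ vectors, for a total of at most $2p$. ∎

### 3.2 Measuring the probes

Substituting an estimate for a precision matrix creates an error that is magnified by the large eigenvalues of the covariance. The next lemma shows that, under (P1), one additional regressor per probe removes this effect and leaves an error quadratic in $\delta$.

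**Lemma 6.** *Let $\Omega$ be an M-matrix on $V$ whose rows in $R$ are $I_{RV}-P$ with $P\ge0$, and put $A=P_{RR}$ and $q'=1-1/(2M)$. Suppose we know $\hat P\approx_{3\delta}P$. Let $\mathcal F$ be a set of at most $2p$ nonnegative vectors on $R$ with $\psi\psi^T\le G(q'A)$. From a fresh batch drawn from $N(0,\Omega^{-1})$ one can compute, with probability at least $1-p^{-2}$, numbers such that*
$$|m(\psi,\psi')-\psi^TA\psi'|\le\delta\eta/2\qquad\text{for all }\psi,\psi'\in\mathcal F.$$

*Proof.* Extend vectors on $R$ by zero, so that $\Omega\psi=\psi-P^T\psi$. Let $\langle z,z'\rangle_*=z^T\Omega^{-1}z'$. Since $\|A\|<1$, each $\psi$ has $\|\psi\|^2\le\|G(q'A)\|\le2M$. We first prove
$$\operatorname{dist}_*\big(\Omega\psi,\ \operatorname{span}\{\psi,\hat P^T\psi\}\big)^2=O(\delta^2M^3). \tag{5}$$

Let $u=\Omega^{-1}\mathbf 1>0$, which is used only in the analysis. It satisfies $Pu\le u_R$. Write an arbitrary vector $v$ as $v_a=u_af_a$. The identity
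$$v^T\Omega v=\tfrac12\sum_{a\ne b}|\Omega_{ab}|u_au_b(f_a-f_b)^2+\sum_au_af_a^2$$
shows that
$$\mathcal D:=\sum_{a\in R,\,b\in V}P_{ab}u_au_b(f_a-f_b)^2\le2v^T\Omega v.$$
Put $\Delta=\hat P-P$ and $\zeta_a=(\Delta u)_a/u_a$, so that $|\zeta_a|\le3\delta$. Let $\bar\zeta$ be the mean of $\zeta$ under the weights $\psi_au_a$. Then
$$(\Delta^T\psi-\bar\zeta\psi)^Tv=\sum_{a,b}\psi_a\Delta_{ab}u_b(f_b-f_a)+\sum_a\psi_au_a(\zeta_a-\bar\zeta)f_a .$$
By Cauchy–Schwarz and $Pu\le u_R$, the square of the first sum is at most $9\delta^2\|\psi\|^2\mathcal D$. The second sum is an unnormalized covariance of $\zeta$ and $f$, so its square is at most
$$9\delta^2\sum_{a,b}\psi_a\psi_bu_au_b(f_a-f_b)^2\le9\delta^2\sum_k(q')^k\sum_{a,b}(A^k)_{ab}u_au_b(f_a-f_b)^2 .$$
Expand $A^k$ into walks, and bound $(f_a-f_b)^2$ by $k$ times the sum of the squared increments along the walk. Since $Au_R\le u_R$, the last inner sum is at most $k^2\mathcal D$. As $\sum_kk^2(q')^k=O(M^3)$, we get
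$$\big((\Delta^T\psi-\bar\zeta\psi)^Tv\big)^2\le O(\delta^2M^3)\,v^T\Omega v\qquad\text{for every }v.$$
This says that $\|\Delta^T\psi-\bar\zeta\psi\|_*^2=O(\delta^2M^3)$, which proves (5).

Now let the columns of $Q$ be a basis of $\operatorname{span}\{\psi,\psi',\hat P^T\psi,\hat P^T\psi'\}$, and let $\Pi$ be the $*$-orthogonal projection onto this space. Then
$$\psi^TQ(Q^T\Omega^{-1}Q)^{-1}Q^T\psi'=\psi^T\Omega\psi'-\big\langle(I-\Pi)\Omega\psi,\,(I-\Pi)\Omega\psi'\big\rangle_* .$$
The last term is $O(\delta^2M^3)$ by (5). By (S), replacing $\Omega^{-1}$ on the left with the sample covariance $\hat S$ changes the value by at most $2\sigma(\psi^T\Omega\psi\cdot\psi'^T\Omega\psi')^{1/2}\le4\sigma M$. Thus
$$m(\psi,\psi')=\psi^T\psi'-\psi^TQ(Q^T\hat SQ)^{-1}Q^T\psi'$$
has error $O(\delta^2M^3+\sigma M)$. This is at most $\delta\eta/2$ for $\delta\in[M^{-10},M^{-9}]$. ∎

**Theorem 1 (Global Relative Accuracy).** *Suppose that $\hat W_{RV}\approx_\delta W_{RV}$ on input and that $\delta$ stays in $[M^{-10},M^{-9}]$. With probability $1-O(p^{-2})$, Algorithm 1 returns in polynomial time a matrix $\hat\Gamma\ge0$ such that, for the final value of $\delta$,*
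$$|\hat\Gamma-\Theta_{RR}^{-1}|\le\delta\,\Theta_{RR}^{-1}+p^{-16}J.$$

*Proof.* The Kullback–Leibler divergence between the models $\Theta$ and $\Theta^\sharp$ is $O(\omega^2p^4)$, and we use fewer than $p$ samples. At a cost of $O(p^{-17})$ in probability, we may therefore assume that the batches used here come from $\Theta^\sharp$. We show by induction that $\hat A\approx_\delta A_\lambda$.

*Initialization.* With $\Lambda=\operatorname{diag}(\lambda/(\lambda+\Theta_{aa}))$,
$$A_\lambda=\sum_{k\ge0}\Lambda\,(W^\sharp_{RR}\Lambda/\lambda)^k.$$
Lemma 1 gives $\Theta_{aa}\le p^2$ and $\|W^\sharp\|\le p^2$. The term $k=1$ shows that all entries of $A_\lambda$ are at least $p^{-45}$ for $p^{-20}\le\lambda\le p^4$, and at least $p^{-25}$ for $\lambda=p^4$. At $\lambda=p^4$ we have $\Lambda\approx_{p^{-2}}I$, and the terms $k>20$ total at most $2p^{-42}$. So the initial estimate has relative error $O(\delta)$, which the first update of $\delta$ absorbs.

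*Measurement.* Write $A=A_\lambda$ and $\hat G=G(q\hat A)$. Since $q\hat A\le q'A$, Lemma 5 applies to $q\hat A$, and its probes satisfy $\psi\psi^T\le G(q'A)$.

Transform each fresh sample into $Y_R=\sqrt\lambda X_R+\xi$ and $Y_H=X_H$, where $\xi$ is independent standard Gaussian noise. The joint precision matrix of $X$ and $Y_R$ is an M-matrix. Eliminating $X_R$ shows that the precision matrix of $Y$ has the form required by Lemma 6, with
$$P=\big[\,A,\ \lambda^{-1/2}AW^\sharp_{RH}\,\big].$$
Substituting $\hat A$ and $\hat W^\sharp$ gives $\hat P\approx_{3\delta}P$. By Lemma 6, $A$ is feasible for the linear program with inverse-polynomial slack. So a solution $\tilde A$ is found in polynomial time.

*Update.* Both $A$ and $\tilde A$ are feasible, so (P2) applies to $q(\tilde A-A)/(4\delta)$. It gives
$$|\hat G\,q(\tilde A-A)\,\hat G|\le4\delta p^{\alpha/2}\hat G. \tag{6}$$
If $|\Delta|\le2\delta q\hat A$, then repeated use of Lemma 2 gives $|\hat G(\Delta\hat G)^k|\le O(\delta M\log p)^k\hat G$. Summing over $k\ge2$,
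$$|G(q\hat A+\Delta)-\hat G-\hat G\Delta\hat G|\le\delta\hat G,$$
and summing over $k\ge1$ shows $G(q\hat A+\Delta)\ge\hat G/2$. Apply these bounds to $qA$ and to $q\tilde A$, subtract, and use (6). The result is that $G(q\tilde A)$ approximates $G(qA)$ with relative error $O(\delta p^{\alpha/2})$. Since $\tilde A\approx_{5\delta}A$, identity (2) shows that the new estimate has relative error at most $p^\alpha\delta$.

*Output.* At $\lambda=p^{-20}$, the bound $\|\Theta_{RR}^{-1}\|\le p$ gives $\|A_\lambda/\lambda-\Theta_{RR}^{-1}\|\le2p^2(\lambda+\omega p)=O(p^{-17})$. ∎

## 4 Greedy Neighborhood Estimation

Now $R$ is the set of vertices whose edges have been found, and $H$ is the rest. By (1), the marginal coupling of distinct $i,b\in H$ is $W_{ib}+C_{ib}$, where $C=W_{HR}\Theta_{RR}^{-1}W_{RH}$. Fix $i\in H$ and define its direct and indirect fields
$$Z=\sum_{b\in H\setminus\{i\}}W_{ib}X_b,\qquad Z'=\sum_{b\in H\setminus\{i\}}C_{ib}X_b .$$
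Let $\operatorname{coef}_j(Y\mid U)$ be the coefficient of $X_j$ in the regression of $Y$ on $X_U$. The variable $\Theta^H_{ii}X_i-Z-Z'$ has covariance $e_i$ with $X_H$. Regressing it on $X_U$, where $i\in U\subseteq H$, gives for each $j\in U\setminus\{i\}$
$$g_j(U):=\operatorname{coef}_j(Z\mid U)=-\Theta^U_{ij}-\operatorname{coef}_j(Z'\mid U). \tag{7}$$
So we can regress $Z$ on small sets without observing it.

Regression coefficients of coordinates are nonnegative, which has two consequences. First, $g_j(U)\ge W_{ij}$, with equality once $U$ contains all neighbors of $i$ in $H$. Second, by (7) and Lemma 1,
$$0\le\operatorname{coef}_j(Z'\mid U)\le2/\beta. \tag{8}$$
Given an estimate $\hat C$, let $\hat Z'$ be the corresponding field. Let $\hat g_j(U)$ be the right side of (7), computed from $\hat Z'$ and a sample covariance matrix.

**Algorithm 2: greedy peeling**

Normalize as in Section 2.3. Set $R\leftarrow\emptyset$, $H\leftarrow V$ and $\delta\leftarrow M^{-10}$. Repeat the following round until $H$ is empty, for at most $2/\mu+1$ rounds.

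1. Run Algorithm 1 and set $\hat C=\hat W_{HR}\hat\Gamma\hat W_{RH}$, with $\hat C=0$ if $R$ is empty. Draw a fresh batch.
2. For each $i\in H$:
   - *Screen.* Postpone $i$ if the sample residual variance of $\hat Z'$ given $X_i$ exceeds $2M$.
   - *Forward steps.* Start from $U=\{i\}$. While some $j\in H\setminus U$ has $\hat g_j(U\cup\{j\})>\beta/2$, add the one with the largest score. Postpone $i$ as soon as $|U|\ge M^2$.
   - *Backward step.* If $i$ was not postponed, set $\hat W_{ij}=\hat g_j(U)$ for each $j\in U\setminus\{i\}$ with $\hat g_j(U)>\beta/2$. Set $\hat W_{ij}=0$ for all other $j\in H$.
3. Move the vertices that were not postponed to $R$. Make $\hat W$ symmetric, keeping either value when a pair has two. Set $\delta\leftarrow p^\alpha\delta$.

Output the support $\hat E$ of $\hat W$. Also output the matrix $\hat\Sigma$ returned by a last run of Algorithm 1 with $R=V$.

**Lemma 7.** *Suppose that $\hat W_{RV}\approx_\delta W_{RV}$ at the start of a round and that $\delta$ stays in $[M^{-10},M^{-9}]$. With probability $1-O(p^{-2})$, the same relation holds at the end of the round, and at most $|H|/\sqrt M$ vertices are postponed.*

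*Proof. Accuracy of the scores.* Theorem 1 and Lemma 1 give $|\hat C-C|\le4\delta C+p^{-13}J$. The coefficients $\operatorname{coef}_j(X_b\mid U)$ lie between $0$ and $(\Theta^U_{jj})^{1/2}\le p$. So (8) implies
$$|\operatorname{coef}_j(\hat Z'-Z'\mid U)|\le8\delta/\beta+p^{-11}.$$

Apply (S) to the spans of $X_U$ and $\hat Z'$, for all $i$ and all $|U|\le M^2+1$. For these sets, Lemma 1 gives $\Theta^U_{jj}\le M^3$. The sampling error in $\Theta^U_{ij}$ is therefore at most $2\sigma M^3$. If $i$ passes the screen, then $\operatorname{Var}(\hat Z'\mid X_U)\le3M$, and the sampling error in $\operatorname{coef}_j(\hat Z'\mid U)$ is at most $2\sigma(3M\cdot M^3)^{1/2}$. Thus every score computed for such an $i$ has error $O(\delta/\beta)$, which is less than $\beta/4$.

*Correctness.* Suppose that $i$ is not postponed. Every $j\in H$ outside the final set $U$ has $W_{ij}\le g_j(U\cup\{j\})<\beta$, so it is not a neighbor of $i$. Hence $g_j(U)=W_{ij}$ for all $j\in U\setminus\{i\}$. The backward step keeps exactly the neighbors, and it estimates their weights with relative error $O(\delta/\beta^2)\le p^\alpha\delta$.

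*Progress.* By Lemma 1, at most $4|H|/(\beta M)\le|H|/\sqrt M$ vertices have $\Theta^H_{ii}>M$. We show that no other vertex is postponed. The variable $\Theta^H_{ii}X_i-Z-Z'$ has variance $\Theta^H_{ii}$, and conditional covariances are nonnegative. So
$$\operatorname{Var}(Z\mid X_i)+\operatorname{Var}(Z'\mid X_i)\le\operatorname{Var}(Z+Z'\mid X_i)\le M.$$
The same nonnegativity gives $\operatorname{Var}(\hat Z'\mid X_i)\le(1+o(1))M$, so $i$ passes the screen.

Suppose that $k\ge1$ forward steps are taken. Let $v_t$ be the variance of the $t$-th added variable given those already in $U$. Its true score is at least $\beta/4$, so adding it lowers $\operatorname{Var}(Z\mid X_U)$ by at least $(\beta/4)^2v_t$. By Lemma 1,
$$\prod_tv_t\ge\det\Sigma_{UU}\ge(\beta/4)^{2k},$$
and the AM–GM inequality gives $\sum_tv_t\ge k(\beta/4)^2$. Hence $k\le256M/\beta^4<M^2-1$. ∎

**Theorem 2 (Degree-Free Sparsistency).** *For every $\varepsilon>0$ there are $c>0$, $p_0$ and a polynomial-time algorithm with the following property. Let $p\ge p_0$, and suppose the model satisfies (A1)–(A3) with a parameter at least $p^{-c}$. Given $n\ge p^\varepsilon$ samples, with probability at least $1-1/p$:*

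**(a) Exact graph:** $\hat E=E$.

**(b) Edge weights:** *every $\Theta_{ab}$ with $\{a,b\}\in E$ is estimated with relative error at most $p^{-c}$.*

**(c) Covariances:** $|\hat\Sigma_{ab}-\Sigma_{ab}|\le p^{-c}|\Sigma_{ab}|+p^{-15}\sqrt{\Sigma_{aa}\Sigma_{bb}}$ *for all $a,b$.*

*In particular, for any fixed parameter in the Assumption, $p^{o(1)}$ samples suffice.*

*Proof.* We may assume $\varepsilon\le1$. Take $c=\alpha/3$ and run Algorithm 2. It calls Algorithm 1 at most $2/\mu+2\le3/\mu$ times. Each call, together with the rest of its round, updates $\delta$ at most $24/\mu+2\le26/\mu$ times. So $\delta$ grows in total by a factor at most $p^{78\alpha/\mu^2}\le M$, and it stays in $[M^{-10},M^{-9}]$.

By Lemma 7 and induction, $H$ is empty after $2/\mu+1$ rounds, and then $\hat W\approx_\delta W$. Theorem 1 with $R=V$ gives the bound on $\hat\Sigma$. Undoing the normalization proves (a)–(c).

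The algorithm uses $O(1)$ batches, hence $O(M^{40})\le p^\varepsilon$ samples. Each batch is independent of the functionals on which it is evaluated, so the total failure probability is $O(p^{-2})$. ∎

## 5 Comparisons to Related Methods

### 5.1 Sample complexity

When $d$ is a fixed power of $p$, the bounds in [10, 12, 14, 15, 17] are polynomial in $p$, while that of Theorem 2 is subpolynomial. For bounded degree the earlier logarithmic bounds are better, and those of [12, 15] do not need (A3).

Many analyses, including [3, 17], use the data only through the fact that each sample covariance is accurate to $O(\sqrt{\log p/n})$. No such analysis can give Theorem 2.

**Proposition 1.** *For infinitely many $p$ there are two models that satisfy the Assumption with an absolute constant, have different graphs, and have covariance matrices that differ by $O(p^{-1/4})$ in every entry.*

*Proof.* Let $\mathcal L$ be the Laplacian of a 3-regular expander on $N$ vertices, and let $D=\lfloor N^{1/3}\rfloor$. For $k=1,2$ write
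$$\Gamma_k=(\mathcal L+kDN^{-1}I)^{-1}=J/(kD)+\Gamma_k^\perp .$$
The spectral gap gives $\|\Gamma_k^\perp\|=O(1)$ and $\|\Gamma_1^\perp-\Gamma_2^\perp\|=O(D/N)$. Hence there are vertices $x\ne y$ with $(\Gamma^\perp_1)_{xy}=O(N^{-1/2})$. For these, $t_k:=D(\Gamma_k)_{xy}=1/k+o(1)$.

In model $k$, two hubs $(X_1,X_2)$ have precision matrix $\left(\begin{smallmatrix}2&-t_1\\-t_1&2\end{smallmatrix}\right)$. Given the hubs, draw $D$ independent vectors from $N(\Gamma_k(X_1e_x+X_2e_y),\Gamma_k)$. The graph consists of $D$ copies of the expander, each joined to hub 1 at $x$ and to hub 2 at $y$, with all weights equal to one. The weight between the hubs is $t_1-t_k$. It is zero in model 1 and $1/2+o(1)$ in model 2.

All variances lie between two positive constants. Each non-hub has variance at least $1/4$ given all other variables, and the hubs have correlation $1/2+o(1)$. So the Assumption holds. The covariances differ by $O(1/D)$ entrywise, and $p=2+DN$ is of order $D^4$. ∎

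Entrywise accuracy alone thus requires $n$ of order at least $\sqrt p$. The example also has no small separators in the sense of [1, 19]. In model 1 the hubs are not adjacent, but after conditioning on any $D/2$ other variables, the untouched copies still couple them with weight at least $1/2-o(1)$.

### 5.2 Edge strength

Deleting one edge from $\Theta$ raises the population log-determinant loss by $\Theta_{ab}^2(\Sigma_{aa}\Sigma_{bb}+\Sigma_{ab}^2)$, to second order. So (A2) measures an edge as the *global* backward step of [10] does. Partial correlation can be much smaller at a hub.

For example, the star of [10] with edge correlation $\tau$ satisfies the Assumption with $\beta=\min\{|\tau|,1-\tau^2\}$, for every $0<|\tau|<1$ and every $p$. Its partial correlations are of order $p^{-1/2}$. By the proof of Lemma 1, the Assumption limits the average degree to $O(\beta^{-2})$, but it does not limit the maximum degree.

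### 5.3 Parameter restrictions

**Proposition 2.** *If any one of (A1), (A2), (A3) is dropped, and the others hold with an absolute constant, then $\Omega(p)$ samples can be necessary to tell whether a given pair is a non-edge or an edge of constant standardized weight.*

*Proof.* Let $D=p-2$ be even. Let $(X_1,X_2)$ have precision matrix $K$, and let the other variables be $X_l=X_1+b_lX_2+\xi_l$ with independent standard Gaussian $\xi_l$. Then $\Theta_{1l}=-1$, $\Theta_{2l}=-b_l$ and $\Theta_{12}=K_{12}+\sum_lb_l$. Adding $1/D$ to every $b_l$ changes $\Theta_{12}$ by one, at a Kullback–Leibler cost of $\Sigma_{22}/(2D)$ per sample.

*Without (A1).* Take $K=I$ and $b_l=\pm1$ in equal numbers. Both models satisfy (A2) and (A3), and $\Theta_{12}$ changes from $0$ to $1$.

*Without (A2).* Take $K=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and $b_l=0$. Both models satisfy (A1) and (A3), and $\Theta_{12}$ changes from $-1$ to $0$.

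In both cases, Pinsker's inequality bounds the total variation distance for $n\le D/4$ samples by $1/4$.

*Without (A3).* Let $X_1,\xi,\xi'$ and all remaining coordinates be independent standard Gaussians, and put $X_2=X_1+t\xi$. Compare $X_3=X_1+\xi'$ with $X_3=X_2+\xi'$. Both models satisfy (A1) and (A2), they disagree on the edge $\{1,3\}$, and their divergence $t^2/2$ is arbitrarily small. ∎

### 5.4 Limitations

The threshold $p_0(\varepsilon)$ produced by our proof is very large. Theorem 2 is therefore a statement about sample and computational complexity, and we report no experiments. We have not shown that $p^{o(1)}$ is optimal. Whether polylogarithmically many samples suffice under the same Assumption remains open.
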